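# A converse to Simon's convergence theorem for convex subanalytic potentials in dimension N ≥ 2 and application to the proximal D.C. algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $N\ge2$ and let $j:\mathbf R\to\mathbf R$ be convex and subanalytic, for instance piecewise polynomial. We consider the proximal D.C. algorithm for the Dirichlet problem $-\Delta u\in\partial j(u)+k$. We prove that its uniformly bounded sequences converge, for all smooth bounded domains of $\mathbf R^N$ and all smooth loads $k$, if and only if $j$ is real analytic. The same criterion holds for the parabolic equation. If $j$ is not analytic, then on every large ball a single $C^\infty$ load produces, for every step size, a sequence whose cluster points fill a closed curve of Toland critical points. When $\partial j$ is not Lipschitz, any ball will do.

**Keywords:** D.C. functions, Toland's critical point, proximal algorithm, discontinuous nonlinearity, Łojasiewicz–Simon inequality, Nash–Moser iteration.

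## 1. Introduction

This work determines the convex subanalytic nonlinear terms for which the proximal method always converges on semilinear elliptic problems. Let $\Omega\subset\mathbf R^N$ be a smooth bounded domain, $j:\mathbf R\to\mathbf R$ a convex function and $\beta=\partial j$. The critical points, in the sense of Toland (1978), of the D.C. function
$$f_k(u)=\Big(\frac12\int_\Omega|\nabla u|^2-\int_\Omega ku\Big)-\int_\Omega j(u)$$
are the solutions of
$$-\Delta u\in\beta(u)+k,\qquad u|_{\partial\Omega}=0. \tag{P}$$
Yassine, Alaa and Elhilali Alaoui (2001) approach them by a proximal scheme. With the decomposition kept fixed and $\lambda>0$, it reads
$$p_n\in\beta(u_n),\qquad \tfrac1\lambda u_{n+1}-\Delta u_{n+1}=\tfrac1\lambda u_n+p_n+k,\qquad u_{n+1}|_{\partial\Omega}=0. \tag{ALG}$$
This is a time discretization of
$$u_t-\Delta u\in\beta(u)+k,\qquad u|_{\partial\Omega}=0. \tag{H}$$
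Their abstract theorem assumes that $(u_n)_n$ converges, and their elliptic theorem produces a convergent subsequence. We ask whether the whole sequence converges. Throughout, a *bounded* sequence or solution is one bounded in $L^\infty$.

For analytic $j$, convergence follows from the work of Simon (1983). In finite dimension, convergence theorems of this kind survive when analyticity is replaced by subanalyticity: see Kurdyka (1998), Bolte, Daniilidis and Lewis (2007) and, for D.C. algorithms, Le Thi, Huynh and Pham Dinh (2018). One could therefore expect the same for the Heaviside graph, for $\beta(s)=s^+$ or for $\beta(s)=|s|s$. Known results for nonanalytic terms require additional information, such as $N=1$ (Zelenyak, 1968; Matano, 1978), a sign (Feireisl and Simondon, 2000), or a condition on the linearized problem (Hale and Raugel, 1992; Galaktionov, Pohozaev and Shishkov, 2009). The nonconvergent solutions of Poláčik and Rybakowski (1996) and Poláčik and Simondon (2002) use a nonlinearity depending on $(x,u)$ and built for the purpose.

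Here the nonlinearity is given and only the load is chosen. We prove that, for $N\ge2$, **every** convex subanalytic $j$ which is not analytic admits nonconvergent bounded sequences of (ALG) and solutions of (H), with a $C^\infty$ load on a large ball (Theorem 7.2). Among convex subanalytic functions, Simon's hypothesis is thus necessary and sufficient (Theorem 7.3).

Section 2 contains preliminaries. In Section 3 we build a radial solution with a large kernel. Section 4 studies the function obtained from $f_k$ by reduction to this kernel. In Section 5 we pass to a reduced function of two variables which vanishes to high order. Section 6 shows that the load acts on it like a Radon transform over the level sets where $j$ is singular, so that it can be given any local shape. Section 7 deals with the algorithm.

## 2. Preliminary results

**DEFINITION 2.1** *The convex function $j$ is subanalytic if it is analytic outside a locally finite set $S$ and, on each side of each $a\in S$, is a convergent power series in $|s-a|^{1/l}$ for some integer $l\ge1$.*

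All convex semialgebraic functions on $\mathbf R$ are of this kind. Up to and including Theorem 7.2, we assume that $N\ge2$ and that $j$ is subanalytic and not analytic at some point $a$. Let $m\ge0$ be the least integer such that $\beta^{(m)}$ has no continuous extension at $a$. The one-sided expansions give
$$\beta^{(m)}(a+s)=b(s)+b_1(s),\qquad (s\partial_s)^ib_1=O(|s|^{\mu+\alpha})\quad(i\ge0). \tag{1}$$
Here $0<\alpha\le1$, and $b$ is nonconstant and positively homogeneous of degree $\mu\in(-1,0]$. If $m=0$, then $\mu=0$.

Let $c_-$ and $c_+$ be the infimum and the supremum of the difference quotients of $\beta$. Then $0\le c_-<c_+\le\infty$, and $c_+=\infty$ exactly when $\beta$ is not a Lipschitz function on $\mathbf R$.

Let $\Omega$ be the ball $\{r<R\}$, where $r=|x|$. A function is *zonal* if it depends only on $r$ and on the angle $\theta\in[0,\pi]$ between $x$ and the first axis. The zonal harmonic $Y_\ell(\theta)$ is a polynomial of degree $\ell$ in $\cos\theta$, with $\ell$ simple zeros in $(0,\pi)$. We denote by $C_0^1$ the space of functions of $C^1(\overline\Omega)$ which vanish on $\partial\Omega$.

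**DEFINITION 2.2** *A $C^1$ function of $r$ is transverse if its derivative is nonzero wherever its value lies in $S$. For a transverse radial $\bar u\in C^1_0$, the finitely many spheres on which $\bar u\in S$ are called interfaces.*

For $u$ near such a $\bar u$ in $C^1_0$, the set $\{u\in S\}$ is null, so $f_k'(u)=-\Delta u-\beta(u)-k$ is well defined in $H^{-1}$.

**PROPOSITION 2.3** *On a small ball $\mathcal U\subset C_0^1$ about $\bar u$ there is a continuous map $u\mapsto L_u=-\Delta-V_u\in\mathcal L(H^1_0,H^{-1})$, with $V_u$ symmetric and compact, such that for $u,u+w\in\mathcal U$:*
$$\begin{aligned}
f_k'(u+w)-f_k'(u)&=\int_0^1L_{u+tw}w\,dt,\\
f_k(u+w)-f_k(u)&=\langle f_k'(u),w\rangle+\int_0^1(1-t)\langle L_{u+tw}w,w\rangle\,dt.
\end{aligned}\tag{2}$$

**Proof.** Let $\chi_1$ be a radial cutoff equal to $1$ near the interfaces and supported where $\bar u'\ne0$. Put
$$\langle V_u\phi,\psi\rangle=\int_\Omega(1-\chi_1)\beta'(u)\phi\psi+\int_{\mathbf S^{N-1}}\int_{\mathbf R}\ \sum_{r:\,u(r\omega)=s}\frac{\chi_1r^{N-1}\phi\psi}{|\partial_ru|}(r\omega)\,d\beta(s)\,d\omega .$$
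On each ray, within the support of $\chi_1$, the $C^{1/2}$ norm of $\phi\psi$ is controlled by the product of the $H^1$ norms of $\phi$ and $\psi$ on that ray. The radii in the sum, and the values of $\partial_ru$ there, depend continuously on $u$, uniformly in $(\omega,s)$. This gives continuity. The bound $|\langle V_u\phi,\phi\rangle|\le C\|\phi\|_{L^2}\|\phi\|_{H^1}$ gives compactness. For smooth $\beta$ we have $V_u=\beta'(u)$, and (2) is Taylor's formula. The general case follows by mollifying $\beta$. ■

## 3. A radial solution with a large kernel

We use the stability of multiple eigenvalues under a transversality condition, an idea of Arnold developed by Colin de Verdière (1988).

**PROPOSITION 3.1** *Let $q,M\ge2$ be integers. There is $R_0\ge0$, equal to $0$ if $c_+=\infty$, such that for every $R>R_0$ there are a radial load $\bar k\in C^\infty(\overline\Omega)$ and a transverse radial solution $\bar u\in C^{1,1}$ of (P) with the following properties.*

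1. *The zonal kernel of $L_{\bar u}$ has a basis $\varphi_i(r)Y_{\ell_i}(\theta)$, $1\le i\le q$, with $\ell_{i+1}>M\ell_i>0$.*
2. *There is an interface on which $\bar u=a$ and no $\varphi_i$ vanishes.*
3. *For any two independent elements $\phi,\psi$ of this kernel, there is a point of $\Omega$ with $0<\theta<\pi$ where $\bar u=a$ and*
$$\phi=0,\qquad\partial_\theta\phi\ne0,\qquad\psi\neq0. \tag{3}$$

**Proof.** *Step 1: the degrees.* We choose even $\ell_i$, with $\ell_{i+1}>M\ell_i$, such that for $i\ne i'$ some zero of $Y_{\ell_i}$ is not a zero of $Y_{\ell_{i'}}$. For $i'<i$ this follows by counting zeros.

For $i'>i$, put $\nu=N/2-1$. By Darboux's formula, at fixed $\theta\in(0,\pi)$ the number $Y_\ell(\theta)$ is a nonzero multiple of
$$\cos\big(\ell\theta+\nu(\theta-\pi/2)\big)+o(1)\qquad(\ell\to\infty).$$
If $\ell_1$ is large, each $Y_{\ell_i}$ has a zero $\theta_i$ with $\nu|\theta_i-\pi/2|<1$. By simultaneous approximation, the next degree can be chosen even, arbitrarily large, and such that its products with all previous $\theta_i$ are close to $2\pi\mathbf Z$. The corresponding harmonic vanishes at none of these $\theta_i$.

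*Step 2: a smooth potential.* Let $W_t=\sum_{i=1}^q t_iW_i$ with $W_i\in C_c^\infty(0,1)$. Let $\varphi^t_\ell(r)Y_\ell$ solve $(\Delta+1+W_t)\phi=0$, with $\varphi_\ell^t\sim r^\ell$ at $0$. With $r_1=(N-1)\pi/4$, the asymptotics of Bessel functions give, uniformly for small $t$,
$$r^{(N-1)/2}\varphi_\ell^t(r)=A_\ell(t)\cos(r-r_1)+B_\ell(t)\sin(r-r_1)+o(1)\qquad(r\to\infty).$$
For every even $\ell$ we have $B_\ell(0)=0\ne A_\ell(0)$, and the Wronskian identity gives
$$A_\ell(0)B_\ell(t)=-\int W_t\varphi_\ell^t\varphi_\ell^0\,r^{N-1}dr .$$
The functions $(\varphi^0_\ell)^2$ vanish to different orders at $0$, so they are linearly independent. Hence the $W_i$ can be chosen so that $t\mapsto(B_{\ell_i}(t))_i$ is a local diffeomorphism at $0$. Let $R_n=r_1+\pi/2+2\pi n$. By Brouwer's degree, for large $n$ there is $t^n\to0$ such that $\varphi_{\ell_i}^{t^n}(R_n)=0$ for all $i$.

Rescaling to the ball of radius $R$ gives a radial potential $V=(R_n/R)^2(1+o(1))$. Since $R_{n+1}/R_n\to1$, we can choose $n$ so that $c_-<V<c_+$, provided $R$ is large or $c_+=\infty$.

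Zero is a Dirichlet eigenvalue of $-\Delta-V$ in finitely many degrees $\ell$, including the $\ell_i$, and it is simple in each radial problem. The differentials of these eigenvalues with respect to $V$ are given by the squares of the radial eigenfunctions, so they are again independent. A small change of $V$ therefore leaves exactly the degrees $\ell_i$. For the same reason there is a smooth family of radial potentials $V^t$, $t\in\mathbf R^q$, with $V^0=V$, along which the $q$ small eigenvalues form a local diffeomorphism.

Let $\phi,\psi$ be independent zonal elements of $\ker(\Delta+V)$. Subtracting a multiple of $\phi$ from $\psi$ does not affect (3), so we may assume that their lowest degrees $\ell_i,\ell_{i'}$ differ. As $r\to0$, the functions $r^{-\ell_i}\phi$ and $r^{-\ell_{i'}}\psi$ tend in $C^1[0,\pi]$ to nonzero multiples of $Y_{\ell_i}$ and $Y_{\ell_{i'}}$. By Step 1, (3) holds at some point.

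The existence of such a point on a given sphere is stable under small changes of the radius, of the pair $(\phi,\psi)$ and of the values of the radial factors. By compactness of the set of orthonormal pairs, finitely many spheres serve for all pairs, with a common tolerance. We add one sphere on which no radial factor vanishes.

*Step 3: realization of the potential.* Fix $s_0\notin S$. Call *profile* a smooth transverse function $U$ on $[0,1]$ which equals $s_0$ near both ends and takes the value $a$. Its *mean* is the total mass of the measure $\beta'(U)\,dr$, defined as in Proposition 2.3. Any difference quotient of $\beta$ between $s,s'\notin S$ is a limit of means: let $U$ go linearly from $s$ to $s'$ on most of the interval, and compress the rest of its course. So there are two profiles whose means lie strictly on either side of the range of $V^t$, for all small $t$.

Divide $[0,R]$ into cells of small length $h$. In each cell but the last, put rescaled copies of the two profiles side by side. Choose their lengths so that the mean over the cell equals that of $V^t$. In the last cell, put a rescaled copy of a fixed smooth transverse function which is initially equal to $s_0$ and ends at $0$. We obtain a smooth radial function $u^t$, and the primitive of $\beta'(u^t)-V^t$ is $O(h)$. Since $r\mapsto r^{N-1}\int_{\mathbf S^{N-1}}\phi^2$ has variation at most $C\|\phi\|_{H^1}^2$, integration by parts gives
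$$\|L_{u^t}+\Delta+V^t\|_{\mathcal L(H_0^1,H^{-1})}\le Ch. \tag{4}$$

Near each interface, replace $u^t$ by the radial solution of $-\Delta u=\beta(u)$ with the same value and slope on the interface. This solution exists and depends continuously on its data, because its inverse function solves
$$X''=\beta(s)X'^3+(N-1)X'^2/X .$$
Gluing by a cutoff of width $h'$ changes $u^t$ by $O(h')$ in $C^1$, for fixed $h$. So (4) persists for small $h'$, and now $-\Delta u^t-\beta(u^t)$ is smooth on $\overline\Omega$.

By (4), $L_{u^t}$ has exactly $q$ small zonal eigenvalues, one in each degree $\ell_i$. They are continuous in $t$ and uniformly close to those of $-\Delta-V^t$. By Brouwer's degree they all vanish at some $t$, which tends to $0$ with $h$. Let $\bar u$ be the corresponding function. As $h\to0$, the radial factors converge locally uniformly on $(0,R)$, and the interfaces where $\bar u=a$ become dense. Properties 2 and 3 thus follow from Step 2. ■

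## 4. The reduced function

Let $\|\cdot\|_i$ be the norm of $C^i(\overline\Omega)$. We consider smooth loads $k$ close to $\bar k$ in $C^d$, for an integer $d\ge2$, and put $\Lambda_i=1+\|k\|_{d+i}$. Interpolation gives $\Lambda_i\Lambda_l\le C\Lambda_{i+l}$.

**DEFINITION 4.1** *A function depending on $k$ is tame if, for every $i$, its derivatives of order $i$ are bounded by $C_i\Lambda_i$, with $C_i$ independent of $k$.*

Products and smooth functions of tame functions are tame. So are derivatives, compositions, and solutions of uniformly nondegenerate tame implicit equations, once $d$ is increased by a fixed amount. Indeed, suppose that the derivatives of each order $i\ge1$ are $O(\Lambda_{i-1})$. Then each term of Faà di Bruno's formula of order $i=i_1+\dots+i_l$ is bounded by
$$C\Lambda_{l-1}\prod_\nu\Lambda_{i_\nu-1}\le C\Lambda_{i-1}.$$
For implicit functions, also in Banach spaces, the same bound applies by induction on $i$.

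In Sections 4–6 we increase $d$ without further mention, by a total amount which depends only on $m$. **Its final value does not depend on $q$, $M$, $R$ or $\bar u$.** We apply Proposition 3.1 with $M=20d$, and with the integer $q=q(M)$ specified after Lemma 5.2.

Let $K$ be the full kernel of $L_{\bar u}$. Choose smooth radial functions $\chi\ge0$ and $\zeta$, with $\chi=0$ near the interfaces and $\zeta=0$ near the origin, such that
$$\varpi=\chi-\zeta\bar u'>0\ \text{ on }\overline\Omega,\qquad \int\chi\phi^2>0\ \text{ for }\phi\in K\setminus\{0\}.$$
The space $Z=\chi K$ is rotation invariant and consists of smooth functions. Let $\Pi$ be the $L^2$ projection onto it. The pairing of $K$ with $Z$ is nondegenerate. Hence, by the Fredholm alternative,
$$\|w\|_{H^1}\le C\big(\|(I-\Pi)Lw\|_{H^{-1}}+|\Pi w|\big) \tag{5}$$
for $L=L_{\bar u}$. After shrinking $\mathcal U$, this holds for all averages of operators $L_u$, $u\in\mathcal U$.

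The next proof combines the partial hodograph transform (Kinderlehrer, Nirenberg and Spruck, 1978) with the parameter trick of Angenent (1990).

**PROPOSITION 4.2** *For $k$ near $\bar k$ and small $\xi\in Z$, there is a unique $u=u_{k,\xi}\in\mathcal U$ such that*
$$f_k'(u)\in Z,\qquad\Pi(u-\bar u)=\xi .$$
*It depends continuously on $(k,\xi)$ in $C^1$, and it is zonal if $k$ and $\xi$ are. Moreover:*

1. *The function $\Gamma_k(\xi)=f_k(u_{k,\xi})$ is tame. It is jointly smooth when $k$ ranges over a finite-dimensional affine space of smooth loads. Its gradient is $f_k'(u_{k,\xi})$, and its derivative in the direction of a load $\dot k$ is $-\int\dot k\,u_{k,\xi}$. Also, $\Gamma_{\bar k}(\xi)=\Gamma_{\bar k}(0)+O(|\xi|^3)$.*
2. *Let $k,\xi$ be zonal, and let $\{r=r_0\}$, $r_0<R$, be an interface where $\bar u=a$. Near it, the level sets $\{u_{k,\xi}=a+s\}$ are graphs $r=X(\xi,\theta,s)$. The functions $X$ and $X_s$ are tame in $(\xi,\theta)$, uniformly in $s$. At $(k,\xi)=(\bar k,0)$, the derivative of $\rho=X(\cdot,\cdot,0)$ in the direction $\Pi\phi$, for zonal $\phi\in K$, is $-\phi(r_0,\theta)/\bar u'(r_0)$.*

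**Proof.** For $v$ small in $\mathcal X=W^{2,2N}\cap H_0^1\subset C^1_0$, put
$$\Phi(x)=x+\zeta v\,x/|x|,\qquad u=(\bar u+\chi v)\circ\Phi^{-1}.$$
The map $\Phi$ is a diffeomorphism of $\overline\Omega$. With $B=(D\Phi)^{-T}$, the equation $f_k'(u)=\eta\in Z$ becomes
$$-\sum_i(B\nabla)_i^2(\bar u+\chi v)-\beta(\bar u+\chi v)-(k+\eta)\circ\Phi=0 .$$
The left side is a smooth function of $(v,\eta)$ with values in $L^{2N}$. Indeed, $W^{1,2N}$ is an algebra, and the argument of $\beta$ varies only where it stays away from $S$. The constraint on $\Pi u$ and the value $f_k(u)$ are also smooth in $v$, by the change of variables $\Phi$. In all three cases, derivatives of order $i$ are $O(1+\|k\|_i)$.

Along the curve $tv$, the quotient $(u-\bar u)/t$ is bounded in $W^{1,\infty}$ and tends uniformly to $\varpi v$. By (2), the linearized system at $(\bar k,0)$ is therefore
$$(v,\eta)\mapsto\big(L_{\bar u}(\varpi v)-\eta,\ \Pi(\varpi v)\big).$$
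The transformed equation shows that its part in $v$ is $-\varpi\Delta v$ plus lower order terms with bounded coefficients. So it has index zero from $\mathcal X\times Z$ to $L^{2N}\times Z$, and it is injective by (5). The implicit function theorem gives a tame solution $v_{k,\xi}$.

Uniqueness in $\mathcal U$, Lipschitz dependence in $H^1$, and the two derivative formulas follow from (2) and (5). At $(\bar k,0)$, the variation $\Pi\phi$ of $\xi$ gives $\varpi\dot v=\phi$ and $\dot\eta=0$. This proves 1.

For a rotation $O$, uniqueness gives $v_{k,\xi}\circ O=v_{k\circ O,\,\xi\circ O}$. Treating $O$ as one more parameter shows that $(\xi,O)\mapsto v_{k,\xi}\circ O\in C^1$ is tame. Near the interface, $X=r+\zeta v$ evaluated at the radius $r$ where $\bar u(r)=a+s$. This proves 2. ■

From now on, loads and unknown functions on $\Omega$ are zonal, and the zonal part of $Z$ is identified isometrically with $\mathbf R^q$. By interpolation, $\rho$ and $\Gamma_k$ depend continuously on $k$ in $C^3$.

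To $\Psi\in C_c^\infty((0,R)\times(0,\pi))$ we associate the load
$$k[\Psi]=-\frac{(-\partial_r)^{m+2}\Psi}{|\mathbf S^{N-2}|\,r^{N-1}\sin^{N-2}\theta},$$
so that, in the sense of distributions,
$$-\int_\Omega k[\Psi]\,u=\iint\Psi\,\partial_r^{m+2}u\,dr\,d\theta. \tag{6}$$

**PROPOSITION 4.3** *Let $\chi_0$ be a cutoff with small support, equal to $1$ near $r_0$. For $(k,\xi)$ near $(\bar k,0)$, $\theta$ in a compact part of $(0,\pi)$ and $|\tau|\ge1$,*
$$\int e^{\mathrm i\tau r}\chi_0(r)\,\partial_r^{m+2}u_{k,\xi}\,dr=e^{\mathrm i\tau\rho(\xi,\theta)}\sigma(\xi,\theta,\tau),$$
*where*
$$\big|(\tau\partial_\tau)^iD_{\xi,\theta}^l\sigma\big|\le C_{i,l}\Lambda_{i+l}|\tau|^{-1-\mu},\qquad
\big|\sigma-\kappa(\xi,\theta)\sigma_0(\tau)\big|\le C|\tau|^{-1-\mu-\alpha}. \tag{7}$$
*The functions $\kappa$ and $1/\kappa$ are tame. The function $\sigma_0$ is independent of $k$, positively homogeneous of degree $-1-\mu$, and nonzero on both half-lines.*

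**Proof.** Write $F\in\mathcal A^\nu$ if
$$|(s\partial_s)^iD^l_{\xi,\theta}F|\le C_{i,l}\Lambda_{i+l}|s|^\nu\qquad(s\ne0;\ i,l\ge0).$$
Elements of $Z$ vanish near the interface, so $-\Delta u=\beta(u)+k$ there. In terms of $X$, this is
$$(1+X_\theta^2/X^2)X_{ss}=X_s^3\big(\beta(a+s)+k(X,\theta)\big)+\mathcal R,$$
where $\mathcal R$ is affine in $X_{s\theta},X_{\theta\theta}$, with coefficients smooth in $\theta,X,X_s,X_\theta$.

Thus $Y=(X,D_{\xi,\theta}X,X_s)$ solves a first order system expressing $\partial_sY$ as an affine function of $D_{\xi,\theta}Y$, $k(X,\theta)$ and $\beta(a+s)\in\mathcal A^0$. Multiply it by $s$ and apply $(s\partial_s)^{i-1}D^l_{\xi,\theta}$. Induction on $i$, starting from Proposition 4.2, gives $Y\in\mathcal A^0$.

Put $t=r-\rho(\xi,\theta)$ and $U(\xi,\theta,t)=u_{k,\xi}(r,\theta)$. The field $t\partial_t$, and the derivatives in $(\xi,\theta)$ at fixed $t$, are combinations of $s\partial_s$ and $D_{\xi,\theta}$ with coefficients in $\mathcal A^0$. We may therefore use the classes $\mathcal A^\nu$ in the variable $t$. The functions $U_t$ and $(U-a)/t$ belong to $\mathcal A^0$ and stay away from zero. The equation becomes
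$$AU_{tt}=-\beta(U)-k+\mathcal LU,\qquad A=1+\rho_\theta^2/r^2,$$
where $\mathcal L$ is a linear differential operator with tame smooth coefficients, of order one in $t$.

Differentiate this equation successively up to $m$ times in $t$. The functions $\beta^{(i)}$, $i<m$, are continuous at $a$, so we find that $\partial_t^iU$ belongs to $\mathcal A^0$ and is continuous across $t=0$ for $i\le m+1$. Continuity passes to the derivatives in $(\xi,\theta)$, because their one-sided limits are uniform. The last differentiation gives
$$\partial_t^{m+2}U=-A^{-1}U_t^m\beta^{(m)}(U)+F\in\mathcal A^\mu,$$
where $F\in\mathcal A^0$ is continuous and $F_t\in\mathcal A^\mu$. Since $U_{tt}\in\mathcal A^0$, (1) yields
$$\partial_t^{m+2}U-\kappa\,b(\pm t)-F|_{t=0}\in\mathcal A^{\mu+\alpha},\qquad
\kappa=-A^{-1}U_t^m|U_t|^\mu\big|_{t=0},$$
the sign being that of $\bar u'(r_0)$.

A compactly supported element of $\mathcal A^\nu$, $-1<\nu\le1$, has Fourier transform $O(|\tau|^{-1-\nu})$. Indeed, its dyadic piece at $|t|\approx h$ contributes $O\big(h^{1+\nu}\min(1,|h\tau|^{-3})\big)$. Since $\tau\partial_\tau$ corresponds to $-\partial_t\circ t$, we obtain (7), where $\sigma_0$ is the Fourier transform of $b(\pm t)$ away from $\tau=0$. If $\sigma_0$ vanished on one half-line, it would vanish on both, because $b$ is real. Then $b$ would be a polynomial, hence constant, which is excluded. ■

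## 5. Degenerate critical points

A smooth family of functions $F_t(\xi)$, with a finite-dimensional parameter $t$, is called *complete* at $t_0$ if the map sending $t$ to the derivatives of orders $1,\dots,M$ of $F_t$ at $0$ is a submersion at $t_0$.

**LEMMA 5.1** *There are finitely many smooth loads $\dot k_i$ such that the family $\Gamma_{\bar k+\sum t_i\dot k_i}$ is complete at $0$.*

**Proof.** Otherwise there is a polynomial $P$ of degree $l\in[1,M]$ such that $P(\partial_\xi)\int\dot k\,u_{\bar k,\xi}$ vanishes at $\xi=0$ for every smooth $\dot k$. Use the interface of Proposition 3.1(2), and take $\dot k=k[\chi_0(r)e^{\mathrm i\tau r}g(\theta)]$ with $g\in C_c^\infty(0,\pi)$.

Divide by $e^{\mathrm i\tau r_0}(\mathrm i\tau)^l\sigma_0(\tau)$ and let $\tau\to\infty$. By (6) and (7), the leading homogeneous part $P_l$ satisfies
$$\int g\,\kappa\,P_l\big(\nabla_\xi\rho(0,\theta)\big)\,d\theta=0 .$$
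As $g$ is arbitrary, Proposition 4.2(2) gives a nontrivial homogeneous relation of degree $l$ among the $Y_{\ell_i}$. But $\ell_{i+1}>M\ell_i$, so distinct monomials of degree $l$ in these functions have distinct degrees in $\cos\theta$. This is a contradiction. ■

We now trade dimension for order of vanishing. We use the real form of Birch's theorem (Birch, 1957; Aron and Hájek, 2006): *given $q'$, every real cubic form in sufficiently many variables vanishes on a subspace of dimension $q'$.*

**LEMMA 5.2** *Given $q'$, the following holds for all large $q$. Let $F_t$ be a family on $\mathbf R^q$, complete at $t_0$, with $F_{t_0}(\xi)=F_{t_0}(0)+O(|\xi|^l)$ for some $3\le l\le M$. Then there are an orthogonal splitting $\xi=(y,z)$, $y\in\mathbf R^{q'}$, and parameters $t_1$ arbitrarily near $t_0$, such that:*

1. *$\nabla F_{t_1}(0)=0$ and $\partial_z^2F_{t_1}(0)$ is invertible;*
2. *the family $\widetilde F_t(y)$ obtained by solving $\partial_zF_t=0$ for $z$ is complete at $t_1$, and $\widetilde F_{t_1}(y)=\widetilde F_{t_1}(0)+O(|y|^{l+1})$.*

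**Proof.** By completeness, we can add any small polynomial to the Taylor polynomial of degree $M$, modulo constants.

If $l=3$, choose the $y$-space so that the cubic part vanishes on it, and add $\epsilon|z|^2$. Then $z=O(|y|^2)$, and the reduced function is constant up to $O(|y|^4)$.

If $l\ge4$, take any $y$-space. Write the part of degree $l$ of $F_{t_0}(y,0)$ as $\sum P_iQ_i$, where the $P_i$ are the quadratic monomials and the $Q_i$ are homogeneous of degree $l-2$. Denote the remaining coordinates by $z_i,z_i',z''$, and add
$$\sum_i\big(\epsilon z_iP_i(y)+\epsilon z_i'Q_i(y)+\epsilon^2z_iz_i'\big)+\epsilon|z''|^2 .$$
Up to $O(|y|^{l-1})$, the critical point in these coordinates is $z_i=-Q_i/\epsilon$, $z_i'=-P_i/\epsilon$, $z''=0$. There the added polynomial equals $-\sum P_iQ_i+O(|y|^{2l-2})$, while the other nonconstant terms equal $\sum P_iQ_i+O(|y|^{l+1})$.

In both cases, a variation of $t$ at $t_1$ which changes the Taylor polynomial of $F_t$ by a polynomial in $y$ changes that of $\widetilde F_t$ by the same polynomial. So completeness is preserved. ■

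Let $q=q(M)$ be large enough for Lemma 5.2 to apply successively with $l=3,\dots,M$ and to leave two variables. Start from the family of Lemma 5.1. We obtain a smooth load $k_*$ arbitrarily near $\bar k$, an orthogonal splitting $\xi=(y,z)$ with $y\in\mathbf R^2$, and an arbitrarily small $z_*$, such that $\partial_z\Gamma_{k_*}=0$ and $\partial_z^2\Gamma_{k_*}$ is invertible at $(0,z_*)$.

For $(k,y)$ near $(k_*,0)$, let $z_k(y)$ be the tame solution of $\partial_z\Gamma_k=0$ near $z_*$. Put
$$G_k(y)=\Gamma_k(y,z_k(y)),\qquad u_{k,y}=u_{k,(y,z_k(y))},\qquad u_*=u_{k_*,0}.$$
Then $f_k'(u_{k,y})=\nabla G_k(y)$ lies in the $y$-plane of $Z$, and
$$G_{k_*}(y)=G_{k_*}(0)+O(|y|^{M+1}). \tag{8}$$
We now regard $\rho,\sigma,\kappa$ as functions of $y$; the estimates (7) still hold. Let $y(u)$ be the $y$-component of $\Pi(u-\bar u)$. Let $W$ be the space of zonal $w\in H_0^1$ which are $L^2$-orthogonal to the $y$-plane.

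**PROPOSITION 5.3** *If $k_*-\bar k$ and $z_*$ are small enough, then:*

1. *the form $L_{u_*}$ is nondegenerate on $W$;*
2. *every line through $0$ in $\mathbf R^2$ is spanned by $\omega(\theta)=\nabla_y\rho(0,\theta)$, computed at $k=k_*$, for some interface and some $\theta\in(0,\pi)$ with $\det(\omega,\partial_\theta\omega)\ne0$.*

**Proof.** 1. Suppose that $w\in W$ and that $L_{u_*}w$ lies in the $y$-plane. Let $\Pi w=(0,\dot z)$, and let $\dot u$ be the derivative of $u_{k_*,\xi}$ at $(0,z_*)$ in this direction. By (2), it satisfies $\Pi\dot u=\Pi w$ and $L_{u_*}\dot u=\nabla^2\Gamma_{k_*}\cdot(0,\dot z)\in Z$. So $\dot u=w$ by (5). Hence $\partial_z^2\Gamma_{k_*}\dot z=0$, which gives $\dot z=0$ and $w=0$.

2. By Propositions 3.1(3) and 4.2(2), for any independent $e,e'\in\mathbf R^q$ there are an interface and an angle at which
$$\partial_e\rho=0,\qquad\partial_\theta\partial_e\rho\ne0,\qquad\partial_{e'}\rho\ne0$$
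when $(k,\xi)=(\bar k,0)$. By compactness of the set of orthonormal pairs, this persists for $(k,\xi)$ near $(\bar k,0)$. Apply it to the images under $(I,Dz_{k_*}(0))$ of a vector normal to the given line and of a vector spanning it. ■

Let $\mathcal U_*$ be a small ball about $u_*$ in the zonal part of $C^1_0$. Suppose that $u$ and $u_{k,y}$, with $y=y(u)$, both lie in $\mathcal U_*$. Then $w=u-u_{k,y}$ belongs to $W$, and (2) with Proposition 5.3(1) gives
$$\begin{aligned}
\|w\|_{H^1}+|\nabla G_k(y)|&\le C\|f_k'(u)\|_{H^{-1}},\\
\big|f_k(u)-G_k(y)-\tfrac12\langle L_{u_*}w,w\rangle\big|&\le\epsilon_*\|w\|^2_{H^1}.
\end{aligned}\tag{9}$$
Here $\epsilon_*$ tends to $0$ with the radius of $\mathcal U_*$. In the same way, $\|u_{k+\dot k,y}-u_{k,y}\|_{H^1}\le C\|\dot k\|_0$, and therefore
$$\big|G_{k+\dot k}-G_k-T_k\dot k\big|\le C\|\dot k\|_0^2,\qquad\text{where}\quad T_k\dot k(y)=-\int_\Omega\dot k\,u_{k,y}. \tag{10}$$

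## 6. Prescription of the reduced function

We invert $T_k$ by filtered backprojection, as Beylkin (1984) does for generalized Radon transforms. The combination of such an inverse with a Nash–Moser iteration goes back to the construction of Zoll metrics by Guillemin (1976); see also Ambrozio, Marques and Neves (2021).

**PROPOSITION 6.1** *There is a closed disc $D\subset\mathbf R^2$ about $0$ such that, for all smooth $k$ in a $C^d$-neighbourhood of $k_*$, there is a linear map $J_k$ from $C^\infty(D)$ to smooth loads with $T_kJ_ke=e$ on $D$ and*
$$\|J_ke\|_i\le C_i\big(|e|_{i+d}+\Lambda_i|e|_0\big), \tag{11}$$
*where $|\cdot|_i$ is the norm of $C^i(D)$.*

**Proof.** For each interface where $\bar u=a$, write
$$\rho(y,\theta)-\rho(y',\theta)=(y-y')\cdot\omega(y,y',\theta),\qquad\omega=\int_0^1\nabla_y\rho\big(y'+t(y-y'),\theta\big)\,dt .$$
Proposition 5.3(2) provides finitely many pairs, indexed by $\nu$, each consisting of an interface and a short interval $I_\nu\Subset(0,\pi)$. For each pair, the map
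$$(\tau,\theta)\mapsto\eta=\tau\,\omega(y,y',\theta)$$
is a diffeomorphism from $(\mathbf R\setminus0)\times I_\nu$ onto a double cone, and these cones cover $\mathbf R^2\setminus0$. This holds uniformly for $y,y'$ in a fixed small disc and $k$ near $k_*$. Fix a smooth partition of unity $h_\nu(\eta)$, even, homogeneous of degree $0$ and subordinate to the cones.

Let $\chi_\infty$ be smooth, equal to $0$ for $|\tau|\le1$ and to $1$ for $|\tau|\ge2$. For each pair put
$$g_\nu(\theta)=\frac{h_\nu(\omega)\,|\det(\omega,\partial_\theta\omega)|}{\kappa}\bigg|_{y=y'=0}\in C_c^\infty(I_\nu).$$
For a smooth $\psi$ supported in the small disc, put
$$\Psi_\nu(r,\theta)=\frac{\chi_0(r)g_\nu(\theta)}{(2\pi)^2}\int e^{\mathrm i\tau r}\,\frac{|\tau|\chi_\infty(\tau)}{\sigma_0(\tau)}\Big(\int e^{-\mathrm i\tau\rho(y',\theta)}\psi(y')\,dy'\Big)d\tau,$$
and $B_k\psi=\sum_\nu k[\Psi_\nu]$.

Since $\nabla_y\rho\neq0$, we may use $\rho$ as one coordinate in the inner integral. That integral is then the Fourier transform of a smooth compactly supported function, obtained from $\psi$ by a tame change of variables and one integration. The multiplier grows at most like $|\tau|^2$. Hence, for some $c$ depending only on $m$,
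$$\|B_k\psi\|_i\le C_i\big(\|\psi\|_{H^{i+c}}+\Lambda_{i+c}\|\psi\|_{L^2}\big). \tag{12}$$

Now use (6), Proposition 4.3 and the change of variables $\eta=\tau\omega$, whose Jacobian is $|\tau||\det(\omega,\partial_\theta\omega)|$. We obtain
$$T_kB_k\psi(y)=\frac1{(2\pi)^2}\iint e^{\mathrm i(y-y')\cdot\eta}\,p(y,y',\eta)\,\psi(y')\,dy'\,d\eta,$$
$$p=\sum_\nu\frac{g_\nu(\theta)\chi_\infty(\tau)\,\sigma(y,\theta,\tau)}{|\det(\omega,\partial_\theta\omega)|\,\sigma_0(\tau)} .$$
Derivatives in $(y,y')$ at fixed $\eta$ act as combinations of $\partial_y,\partial_{y'},\partial_\theta,\tau\partial_\tau$ with tame coefficients. By (7),
$$|D^i_{y,y'}p|\le C_i\Lambda_i,\qquad|p(0,0,\eta)-1|\le C(1+|\eta|)^{-\alpha}. \tag{13}$$

If an amplitude has fixed compact support in $(y,y')$, the $L^2$ norm of its operator is controlled by five derivatives in $(y,y')$, uniformly in $\eta$. To see this, take its Fourier transform in $(y,y')$ and use Plancherel's theorem.

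Let $\chi_D\in C_c^\infty(2D)$ take values in $[0,1]$ and equal $1$ on $D$. Put $Q=\chi_D(T_kB_k-I)\chi_D$. Write
$$p-1=y\cdot p_1+y'\cdot p_2+\big(p(0,0,\eta)-1\big).$$
The first two terms contribute $O(\operatorname{diam}D)$ to the norm of $Q$ on $L^2$. The contribution of the third also tends to $0$ with the diameter, by (13) and the bound $\|\widehat{\chi_D\psi}\|_\infty\le|2D|^{1/2}\|\psi\|_{L^2}$. We fix $D$ so small that $\|Q\|\le1/2$ for all the loads considered.

Extend $e$ to $\tilde e\in C_c^\infty(\mathbf R^2)$ by a fixed extension operator, bounded in every $C^i$, and let $\psi=(I+Q)^{-1}\tilde e$. On $D$ this equation reads $T_kB_k(\chi_D\psi)=e$.

Commuting $Q$ with a partial derivative applies $\partial_y+\partial_{y'}$ to its amplitude. By (13), the commutators of order $i$ have norm $O(\Lambda_i)$. So $\psi$ is smooth, and
$$\|\psi\|_{H^i}\le C\|\tilde e\|_{H^i}+C\sum_{l<i}\Lambda_{i-l}\|\psi\|_{H^l}.$$
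Induction and interpolation give $\|\psi\|_{H^i}\le C_i(|e|_i+\Lambda_i|e|_0)$. In view of (12), we can take $J_ke=\operatorname{Re}B_k(\chi_D\psi)$. ■

The integer $d$ now has its final value.

**THEOREM 6.2** *Let $\Theta\in C^\infty(\mathbf R^2)$ be arbitrary. For every small $\varepsilon>0$ there is a zonal load $k\in C^\infty(\overline\Omega)$ such that*
$$G_k(y)=G_{k_*}(0)+\varepsilon^{M+1}\Theta(y/\varepsilon)\qquad\text{for }|y|\le2\varepsilon .$$
*Moreover, $\|k-k_*\|_d\to0$ as $\varepsilon\to0$.*

**Proof.** Glue the right side to $G_{k_*}$ by a cutoff at scale $\varepsilon$. By (8), this gives $G\in C^\infty(D)$ with
$$|G-G_{k_*}|_M=O(\varepsilon),\qquad|G-G_{k_*}|_0=O(\varepsilon^{M+1}).$$
We solve $G_k=G$ by the simple Nash–Moser scheme of Saint Raymond (1989). Let $S_t$ be standard smoothing operators, averaged so as to preserve zonal functions. They satisfy
$$\|S_tv\|_{i+l}\le Ct^l\|v\|_i,\qquad\|v-S_tv\|_0\le Ct^{-i}\|v\|_i .$$
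Put $k_0=k_*$, $t_0=1/\varepsilon$, $t_{n+1}=t_n^{3/2}$, and
$$e_n=G-G_{k_n},\qquad\delta_n=|e_n|_0,\qquad k_{n+1}=k_n+S_{t_n}J_{k_n}e_n .$$
Constants involving at most $M=20d$ derivatives of $G$ are independent of $\varepsilon$. We prove by induction that $k_n$ stays in the neighbourhood of Proposition 6.1 and that
$$\delta_n\le t_n^{-5d},\qquad\Lambda_M(k_n)\le t_n^{5d}. \tag{14}$$
This holds for $n=0$ when $\varepsilon$ is small.

Assume it up to $n$. Since $|e_n|_i\le C_i\Lambda_i(k_n)$, interpolation gives
$$|e_n|_d\le C\delta_n^{19/20}t_n^{d/4}\le C\delta_n^{9/10}.$$
From (10) and (11) we deduce, for every $i\ge d$,
$$\begin{gathered}
\|k_{n+1}-k_n\|_i\le C_it_n^i\delta_n^{9/10},\qquad\Lambda_i(k_{n+1})\le C_it_n^{2d}\Lambda_i(k_n),\\
\delta_{n+1}\le C\delta_n^{9/5}+C_it_n^{d-i}\Lambda_i(k_n).
\end{gathered}\tag{15}$$
The first inequality, with $i=d$, gives $\|k_{n+1}-k_*\|_d\le Ct_0^{-3d}$, which also justifies the use of (10). The other two, with $i=M$, give $\Lambda_M(k_{n+1})\le Ct_n^{7d}$ and $\delta_{n+1}\le Ct_n^{-9d}$. This proves (14) for $n+1$.

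The second inequality of (15) also yields $\Lambda_i(k_n)=O(t_n^{5d})$ for every $i$. Hence, for any $l>0$ and all large $n$,
$$\delta_{n+1}\le\max(\delta_n,t_n^{-l})^{17/10}.$$
Since $17/10>3/2$, it follows that $\delta_n\le t_n^{-l}$ eventually. By the first inequality of (15), $(k_n)_n$ converges in every $C^i$, and its limit solves $G_k=G$. ■

## 7. Algorithm

We apply Theorem 6.2 to a variant of the spiral of Palis and de Melo (1982). Let $\Theta(y)=0$ for $|y|\le1$. For $|y|>1$, with $\vartheta=\arg y$ and $s=1/(|y|-1)$, let
$$\Theta(y)=\exp\big(-s\,(2+\sin(s-\vartheta))\big). \tag{16}$$
Both $\Theta$ and $\sqrt\Theta$ are smooth. There is no critical point with $|y|>1$, because $(\partial_s+\partial_\vartheta)\log\Theta\le-1$.

By Proposition 5.3(1) and density, $W=W_-\oplus W_+$, where $W_-$ is a finite-dimensional space of smooth functions on which $L_{u_*}$ is negative definite, and $L_{u_*}$ is coercive on $W_+$. Shrink $\mathcal U_*$ so that the quadratic term dominates the error in (9) on both subspaces. Then fix a small $\varepsilon$ and the corresponding load $k$, so that $u_y:=u_{k,y}$ lies in $\mathcal U_*$ for $|y|\le2\varepsilon$. Write
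$$f=f_k-G_{k_*}(0),\qquad G(y)=\varepsilon^{M+1}\Theta(y/\varepsilon).$$

**PROPOSITION 7.1** *There is a compact set $\mathcal N\subset\{u\in\mathcal U_*:|y(u)|<2\varepsilon\}$ with the following property. Let $|y_0|-\varepsilon>0$ be small enough. Then, for every $\lambda>0$, some sequence of (ALG) with $y(u_0)=y_0$ stays in $\mathcal N$ and satisfies $0\le f(u_n)\le G(y_0)$. The same is true of some solution of (H), which also satisfies*
$$\int_t^{t'}\|u_t\|^2_{L^2}\le f(u(t))-f(u(t'))\qquad(0\le t<t').$$

**Proof.** All constants in this proof are independent of $\lambda$. Put $\gamma=G(y_0)>0$. Let $\mathcal D$ be the closed ball of $W_-$ of radius $C\sqrt\gamma$. By (9), for suitable $C$, we have $f(u_{y_0}+w)\le\gamma$ on $\mathcal D$ and $f(u_{y_0}+w)\le-\gamma$ on $\partial\mathcal D$.

*A stopped iteration.* For $u\in\mathcal U_*$, a step of (ALG) leads to $u+v$, where $(\lambda^{-1}-\Delta)v=-f'(u)$. The map $u\mapsto v$ is continuous in $C^1$. Let
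$$E(u)=\lambda^{-1}\|v\|_{L^2}^2+\|\nabla v\|^2_{L^2}.$$
Convexity of $j$ gives, for $0\le\tau\le1$,
$$f(u+\tau v)\le f(u)-\tau E(u)+\tfrac{\tau^2}2\|\nabla v\|^2_{L^2}\le f(u)-\tfrac\tau2E(u). \tag{17}$$
Poincaré's inequality gives
$$\|v\|_{L^2}^2+\|v\|_{L^2}\|f'(u)\|_{H^{-1}}\le CE(u). \tag{18}$$
Define the continuous map $\Sigma(u)=u+\tau v$, where
$$\tau=\min\big(1,\ 2(f(u)+\gamma)^+/E(u)\big),$$
and $\tau=1$ if $v=0$. If $\tau<1$, then $f(\Sigma(u))\le-\gamma$ and the iteration of $\Sigma$ stops. Along the iterates of $u_{y_0}+w$, $w\in\mathcal D$, (17) gives $\sum\tau_nE(u_n)\le4\gamma$.

*Confinement.* As long as the previous iterates lie in $\mathcal U_*$, the next one is bounded in $C^{1,1/2}$ by a fixed constant $B$. Indeed, with the Dirichlet Laplacian,
$$(I-\lambda\Delta)^{-i}=\int_0^\infty\pi_i(t)e^{t\Delta}dt,\qquad\pi_i(t)=\frac{t^{i-1}e^{-t/\lambda}}{\lambda^i(i-1)!},\qquad\lambda\sum_{i\ge1}\pi_i=1 .$$
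The norm of $e^{t\Delta}:L^\infty\to C^{1,1/2}$ is integrable on $(0,\infty)$, and this bounds the contribution of the terms $\beta(u_i)+k$. The contribution of $u_0$ is bounded because $\Delta u_0$ is bounded. A shortened step is a convex combination of two ordinary iterates.

Let $\mathcal Z=\{u_y:|y|\le\varepsilon\}$. Let $\mathcal N$ consist of the zonal $u\in C_0^1$ with $\|u\|_{C^{1,1/2}}\le B$ and $\operatorname{dist}_{L^2}(u,\mathcal Z)\le3\delta$. For small $\delta$, this compact set lies in $\mathcal U_*$ and $|y(u)|<2\varepsilon$ on it. By (9), $\|f'(u)\|_{H^{-1}}\ge c_\delta>0$ at the points of $\mathcal N$ whose distance to $\mathcal Z$ is at least $\delta$.

By (18), every step has $L^2$ length at most $C\sqrt\gamma$, and the steps starting at distance at least $\delta$ have total length at most $C\gamma/c_\delta$. So, for $|y_0|$ near $\varepsilon$, all iterates stay in $\mathcal N$.

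*Choice of the initial point.* Let $P(u)$ be the $W_-$-component of $u-u_{y(u)}$. By (9), $P(u)=0$ implies $f(u)\ge G(y(u))\ge0$. The continuous map
$$w\mapsto P\big(\Sigma^n(u_{y_0}+w)\big)$$
is the identity on $\partial\mathcal D$, so it has a zero $w_n\in\mathcal D$. The first $n$ steps from $u_{y_0}+w_n$ are therefore ordinary steps, with $f\ge0$. Any cluster point of $(w_n)_n$ gives the required sequence.

*The parabolic case.* Let $\lambda\to0$, and interpolate these sequences linearly with time step $\lambda$. By (17),
$$\|u_{n+1}-u_n\|_{L^2}^2/\lambda\le f(u_n)-f(u_{n+1}).$$
So a subsequence converges in $C^1$, locally uniformly in time, to a curve in $\mathcal N$, and the time derivatives converge weakly in $L^2$. Since $f$ and $u\mapsto\beta(u)\in L^2$ are continuous on $\mathcal N$, the limit solves (H) and has the stated properties. ■

**THEOREM 7.2** *Let $N\ge2$, and let $j:\mathbf R\to\mathbf R$ be convex, subanalytic and not analytic. There is $R_0\ge0$, equal to $0$ if $\beta$ is not a Lipschitz function on $\mathbf R$, such that on every ball $\Omega\subset\mathbf R^N$ of radius $R>R_0$ there are a load $k\in C^\infty(\overline\Omega)$ and a Jordan curve $\mathcal C\subset C^1(\overline\Omega)$ of solutions of (P) with the following properties.*

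1. *For every $\lambda>0$, some bounded sequence of (ALG) has $\mathcal C$ as its set of cluster points, in $L^2$ and in $C^1$.*
2. *Some bounded solution of (H) has $\mathcal C$ as its $\omega$-limit set.*

**Proof.** Take the load fixed above and $\mathcal C=\{u_y:|y|=\varepsilon\}$. Let $(u_n)_n$ be the sequence of Proposition 7.1; in the parabolic case put $u_n=u(n)$. Write $y_n=y(u_n)$, $F_n=f(u_n)$ and $g_n=G(y_n)$. We claim that
$$|F_n-g_n|+|y_{n+1}-y_n|^2+|\nabla G(y_n)|^2+\|u_n-u_{y_n}\|_{L^2}^2\le C_1(F_n-F_{n+1}), \tag{19}$$
where $C_1\ge1$ may depend on $\lambda$ but not on $y_0$.

For (ALG), this follows from (9), (17), (18) and $\|f'(u)\|_{H^{-1}}^2\le C_\lambda E(u)$. For (H), choose $t\in[n,n+1]$ with $\|f'(u(t))\|_{L^2}^2\le F_n-F_{n+1}$ and apply (9) at time $t$. Then return to time $n$, using $\|u(t)-u_n\|^2_{L^2}\le F_n-F_{n+1}$, Taylor's formula for $G$, and the Lipschitz continuity of $y\mapsto u_y$.

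Since $F_n\ge0$, (19) gives $g_n\le(1+C_1)F_n$. Thus, if $|y_0|$ is near $\varepsilon$, all the $y_n$ lie in a disc on which $\sqrt G$ has an arbitrarily small Lipschitz constant.

We show by induction that $g_n>0$ and $F_n\le4g_n$. This is true for $n=0$. If it is true for $n$, then $|y_{n+1}-y_n|\le2\sqrt{C_1g_n}$, and the small Lipschitz constant gives
$$g_{n+1}\ge\Big(1-\frac1{2C_1}\Big)g_n .$$
If $F_n\le2g_n$, then $F_{n+1}\le4g_{n+1}$ at once. Otherwise (19) gives $F_{n+1}\le\big(1-\frac1{2C_1}\big)F_n$, with the same conclusion. Since $(F_n)_n$ is nonincreasing, we obtain
$$g_{n'}\le4(1+C_1)\,g_n\qquad(n'\ge n). \tag{20}$$

By (19), $\nabla G(y_n)\to0$, so $|y_n|$ tends to $\varepsilon$ from above. Let $(s_n,\vartheta_n)$ be the coordinates of $y_n/\varepsilon$ used in (16), the angle being lifted to $\mathbf R$. Then $s_n\to\infty$. Since $|y_{n+1}-y_n|\le Ce^{-s_n/2}$, the increments of $s_n$ and of $\vartheta_n$ tend to $0$.

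Suppose that $(\vartheta_n)_n$ is bounded. Then $s_n-\vartheta_n$ tends to infinity with increments tending to $0$. So there are arbitrarily large $n<n'$ with
$$\sin(s_n-\vartheta_n)\ge\tfrac12,\qquad\sin(s_{n'}-\vartheta_{n'})\le-\tfrac12,\qquad s_{n'}\le s_n+C .$$
By (16), $g_{n'}/g_n\ge ce^{s_n}$ for some $c>0$, which contradicts (20).

Hence $(\vartheta_n)_n$ is unbounded. As its increments tend to $0$, every point of the circle $|y|=\varepsilon$ is a cluster point of $(y_n)_n$. Finally, $u_n-u_{y_n}\to0$ by (19), and $\mathcal N$ is compact in $C^1$. In the parabolic case we also have $\sup_{[n,n+1]}\|u(t)-u_n\|_{L^2}\to0$. Both assertions follow. ■

**THEOREM 7.3** *Let $N\ge2$ and let $j:\mathbf R\to\mathbf R$ be convex and subanalytic. The following are equivalent.*

1. *The function $j$ is real analytic.*
2. *For every smooth bounded domain $\Omega\subset\mathbf R^N$, every $k\in C^\infty(\overline\Omega)$ and every $\lambda>0$, each bounded sequence of (ALG) converges in $L^2$.*
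3. *For every such $\Omega$ and $k$, each bounded global solution of (H) converges in $L^2$.*

**Proof.** By Theorem 7.2, each of 2 and 3 implies 1. The other implications are known.

That 1 implies 3 is Simon's theorem; for the Dirichlet problem see Jendoubi (1998) or Haraux and Jendoubi (2015). It rests on the following inequality. If $j$ is analytic and $u_\infty$ is a bounded solution of (P), there are $\nu\in(0,1/2]$ and $C$ such that
$$|f_k(u)-f_k(u_\infty)|^{1-\nu}\le C\|f_k'(u)\|_{L^2}$$
for all $u$ vanishing on $\partial\Omega$ and close to $u_\infty$ in $C^2$.

We deduce 2 by the argument of Attouch and Bolte (2009). By elliptic regularity, a tail of a bounded sequence is precompact in $C^2$. With $l_n=\|u_{n+1}-u_n\|_{L^2}$ we have
$$l_n^2\le\lambda\big(f_k(u_n)-f_k(u_{n+1})\big),\qquad\|f_k'(u_n)\|_{L^2}\le Cl_{n-1}.$$
So $l_n\to0$, and any cluster point $u_\infty$ solves (P). Put $a_n=(f_k(u_n)-f_k(u_\infty))^\nu$. While $u_n$ is near $u_\infty$, concavity gives
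$$2l_n\le l_{n-1}+C(a_n-a_{n+1}).$$
Summing from a late index at which $u_n$ is close to $u_\infty$ shows that the sequence stays near $u_\infty$ and has finite length. ■

**REMARK 7.4** For $a>0$, the function $j(s)=(s-a)^+$ satisfies $0\le j(s)\le s^2/(4a)$. So it meets the growth hypothesis of Yassine, Alaa and Elhilali Alaoui (2001) with an arbitrarily small constant, and Theorem 7.2 applies to it on every ball.

Their elliptic scheme replaces $j$ at step $n$ by an approximation $j_n$ of slope at most $n$. If $j_n$ is obtained by truncating the slope, then $j_n=j$ on any bounded interval for large $n$. Our sequences are then sequences of that scheme, started at a large index. We make no claim about approximations, such as Moreau envelopes, which differ from $j$ at every step.

**REMARK 7.5** The radius must be restricted when $\beta$ is Lipschitz, since $f_k$ is then strongly convex on small balls. Our initial data are specially chosen, and our loads are only claimed to be $C^\infty$. The case of analytic loads on analytic domains is not settled here, nor is that of smooth functions $j$ which are not subanalytic.
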